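# Lag Augmentation Removes the Many-Regressor Bias of Granger Causality Tests in Non-stationary High-Dimensional VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that lag augmentation, a device designed for unit roots, also removes the bias that many regressors cause in least squares tests of Granger causality. We study Gaussian VAR($p$) models with $K$ series, $T$ observations and no sparsity. A number $r$ of the roots may be persistent in any way that keeps the series polynomially bounded. The ordinary Wald test can fail once $K$ exceeds $\sqrt T$, and extra lags of the Granger causing series do not repair it. With $p$ extra lags of every series, the test is uniformly valid for $K=o(T^{3/4})$, and this rate is sharp. With a multiple of $\log T$ extra lags, it is uniformly valid for $K=o(T/\log^2T)$, at no further cost in asymptotic power. Both results allow $r$ to reach $\sqrt T$ up to logarithms. The reason is that, in high dimensions, least squares multiplies the autoregressive polynomial by a scalar filter, and scalar filters preserve Granger non-causality.

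## 1 Introduction

This paper asks how many series a least squares test of Granger causality can condition on when their orders of integration are unknown. A causal reading of such a test is only as credible as its information set is large, so one would like the number of series $K$ to be close to the sample size $T$.

For fixed $K$, Toda and Yamamoto (1995) and Dolado and Lütkepohl (1996) deal with unit roots by adding redundant lags and leaving them untested. Montiel Olea and Plagborg-Møller (2021) and Holberg and Ditlevsen (2023) obtain uniform versions, also for fixed $K$. Bauer and Maynard (2012) add a surplus lag of the causing variable alone.

Hecq, Margaritella and Smeekes (2023) take lag augmentation to high dimensions. To save parameters they augment only the Granger causing series, and they choose the controls by the lasso. Their theory requires sparsity. So do the results of Zheng and Raskutti (2018) for stationary VARs, and those of Mei and Shi (2022), Gao et al. (2024) and Chen et al. (2026) for persistent regressors.

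Without sparsity a different obstacle appears. The least squares bias in a VAR contains a term of order $K/T$ (Nicholls and Pope, 1988), related to the panel bias of Nickell (1981). It exceeds the standard error when $K\gg\sqrt T$. Mikusheva and Sølvsten (2023) analyse this bias for weakly exogenous regressors and remove it with a new instrumental variables estimator, allowing $K$ proportional to $T$. Their theorems concern feedback that lasts finitely many periods, and they indicate an extension to quickly decaying feedback. With a unit root, feedback can be permanent.

Extra lags of all series multiply the number of regressors, so one would expect them to make this bias worse. We prove that, for testing Granger causality, they remove it. Provided that the number of persistent roots is somewhat below $\sqrt T$, our results are as follows.

| Extra lags | Uniformly valid if | Size can tend to one if |
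|---|---|---|
| None, or of the causing series only | not studied here | $K\gg T^{1/2}$ |
| A fixed number $d\ge p$, of all series | $K=o(T^{3/4})$ | $K\gg T^{3/4}$ |
| A suitable multiple of $\log T$, of all series | $K=o(T/\log^2T)$ | not studied here |

The last row is within a factor $\log^2T$ of the dimension at which even the unaugmented VAR cannot be estimated. It uses no selection, penalty, pre-test or bias correction. To our knowledge, this effect of lag augmentation has not been established before. Guo, Wang and Xu (2026) find that extra lags reduce a different bias, namely that from local misspecification in local projections.

Section 2 sets out the model and explains the mechanism. Section 3 states the results and Section 4 concludes. Appendix A proves validity and Appendix B proves sharpness.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $L$ the lag operator. We write $\chi^2_p(\nu)$ for a chi-square variable with noncentrality $\nu$.

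## 2 Granger Causality Tests without Sparsity

### 2.1 The Model and the Lag-Augmented Test

Let $z_t=(y_t,x_t,w_t')'\in\mathbb R^K$ follow

$$z_t=A_1z_{t-1}+\dots+A_pz_{t-p}+u_t,\qquad t=1-d,\dots,T. \tag{1}$$

Write $Z_t=(z_t',\dots,z_{t-p+1}')'$ and let $A$ be the companion matrix. The order $p$ is fixed. All other features of the model may change with $T$.

**Assumption 1.** For constants $\kappa\ge1$ and $\rho\in(0,1)$:

(a) The $u_t$, $t\in\mathbb Z$, are i.i.d. $N(0,\Sigma)$, and $\|\Sigma\|,\|\Sigma^{-1}\|,\|A_1\|,\dots,\|A_p\|\le\kappa$.

(b) There is a matrix $Q$ with $\|Q\|,\|Q^{-1}\|\le\kappa$ such that $QAQ^{-1}=\operatorname{diag}(A_s,A_f)$. Here $A_f$ is $r\times r$, and $\|A_s^k\|\le\kappa\rho^k$ for all $k\ge0$.

(c) With $QZ_t=(s_t',f_t')'$, the process $s_t$ is the stationary solution of its recursion. The initial value $f_{-d}$ is non-random, and $E\|f_t\|^2\le T^\kappa$ for $-d\le t\le T$.

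Neither $Q$ nor $r$ is known. Let $\beta=((A_1)_{yx},\dots,(A_p)_{yx})'$. The hypothesis that $x$ does not Granger cause $y$ is $H_0:\beta=0$.

The test regresses $y_t$ on $z_{t-1},\dots,z_{t-p-d}$ by least squares, for $t=1,\dots,T$. Let $\hat\beta$ hold the coefficients of $x_{t-1},\dots,x_{t-p}$. Let $\mathrm{Wald}$ be the usual homoskedastic Wald statistic for their being zero.

**Remark 1.** Consider an $I(1)$ model $\Delta z_t=\alpha b'z_{t-1}+u_t$. One can take $Q=(b,\alpha_\perp)'$, $A_s=I+b'\alpha$ and $A_f=I_r$, so that $r$ counts the common trends. In general $A_f$ may contain Jordan blocks, as in $I(2)$ models, as well as seasonal unit roots and roots near the unit circle. The choice $r=Kp$, with no stable block, is also allowed.

### 2.2 Why Extra Lags Help

The following account is heuristic. Appendix A makes it precise.

Partialling out many stationary regressors acts on the remaining series like a two-sided filter $m(L)$, with $m_k\approx-\operatorname{tr}(A_s^{|k|})/T$ for $k\ne0$. The filter is the same for every series. It makes white noise look autocorrelated, and least squares tries to undo this with a one-sided scalar filter $\varphi(L)$. Least squares therefore aims at

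$$\varphi(L)\,(I-A_1L-\dots-A_pL^p).$$

Under $H_0$ the $(y,x)$ entry of this product is still zero. This is the familiar invariance of Granger causality under filtering (see Barnett and Seth, 2011).

A VAR($p$) has no room for the product, so the distortion spreads to other coefficients, including $\beta$. With $d$ extra lags of all series, only a tail of order roughly $(K/T)\rho^d$ is left over. Moreover, when $d\ge p$, the tested regressors are themselves combinations of innovations once the controls are removed. The tail then enters $\hat\beta$ only through its square, which is negligible when $(K\rho^d/T)^2\ll T^{-1/2}$.

## 3 Theoretical Properties

**Assumption 2.** We have $d\ge p$ and, for some fixed $\varrho\in(\rho,1)$,

$$K\varrho^{\,d}=o(T^{3/4}),\qquad Kd^2=o(T),\qquad (r+1)(d^3+\log T)=o(T^{1/2}).$$

Let $\iota_x,\iota_y$ be the coordinate vectors of $x$ and $y$, and let $\sigma^2=\Sigma_{yy}$. Put $a_0=\Sigma^{-1/2}\iota_x$ and $a_l=-\Sigma^{-1/2}A_l\iota_x$. Define the $p\times p$ matrix $\Omega$ by

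$$\Omega_{jl}=\sum_{i=1}^{\min(j,l)}a_{j-i}'a_{l-i}.$$

**Theorem 1.** *Let $(K,d,r)$ satisfy Assumption 2. Along every sequence of models satisfying Assumption 1,*

$$\sqrt T(\hat\beta-\beta)=\sigma\Omega^{1/2}\mathcal N_T+o_p\big(1+\sqrt T\|\beta\|\big),\qquad \mathcal N_T\xrightarrow{d}N(0,I_p). \tag{2}$$

*Moreover, for every $c>0$,*

$$\sup\Big|P(\mathrm{Wald}>c)-P\big(\chi^2_p(T\beta'\Omega^{-1}\beta/\sigma^2)>c\big)\Big|\to0,$$

*where the supremum is over all models satisfying Assumption 1.*

The test thus has uniformly correct asymptotic size, and it is consistent whenever $\sqrt T\|\beta\|\to\infty$. Since $\Omega$ does not depend on $d$, extra lags beyond the first $p$ cost no asymptotic power.

**Corollary 1.** *The conclusions of Theorem 1 hold in each of the following cases.*

*(i) $d\ge p$ is fixed, $K=o(T^{3/4})$ and $r=o(\sqrt T/\log T)$.*

*(ii) $d=\lceil c_0\log T\rceil$ with $c_0>1/(4\log(1/\rho))$, $K=o(T/\log^2T)$ and $r=o(\sqrt T/\log^3T)$.*

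Part (i) is immediate. For (ii), choose $\varrho>\rho$ so that $\varrho^d\le T^{-1/4}$. If $\rho$ is unknown, any $d$ with $d/\log T\to\infty$ meets the first rate condition.

The next result shows that the thresholds in the introduction belong to the test and not to our proof.

**Theorem 2.** *Let $p=1$, $\rho\in(0,1)$, $\kappa=3/\rho$ and $K=o(T)$. In each case below there are models satisfying Assumption 1 and $H_0$ for which $\mathrm{Wald}\xrightarrow{p}\infty$.*

*(a) Only $x$ is augmented, by $d\ge0$ lags with $Kd^2=o(T)$, and $K/T^{1/2}\to\infty$. Here $r=0$ and*

$$\hat\beta=-\tfrac12\rho^2\,(K/T)\,(1+o_p(1)).$$

*(b) All series are augmented by a fixed $d\ge1$, and $K/T^{3/4}\to\infty$. Here $r=0$ and*

$$\hat\beta=-\tfrac13\rho^{2d+3}\,(K/T)^2\,(1+o_p(1)).$$

*(c) All series are augmented by a fixed $d\ge1$, and $r/T^{1/2}\to\infty$. Here the model is a cointegrated $I(1)$ VAR with $r=K-2$.*

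**Remark 2.** Part (a) concerns regressions that retain many controls. It does not contradict Hecq et al. (2023), whose selection step is meant to retain few. It shows that restricting the augmentation to $x$ stops being harmless once more than $\sqrt T$ controls remain.

**Remark 3.** Only $\beta_1,\dots,\beta_{p-1}$ enter the remainder in (2), as Lemma A.1(iii) shows. For $p=1$ the remainder is therefore $o_p(1)$, and the usual confidence interval is valid for every $\beta$.

## 4 Conclusion

Redundant lags give least squares room to absorb its own many-regressor bias, in a form that leaves Granger non-causality intact. A fixed number of them raises the admissible dimension to $T^{3/4}$. A logarithmic number raises it almost to $T$. With fixed augmentation, the $\sqrt T$ limit still applies, but only to the number of persistent roots.

Our proof uses Gaussian errors in an essential way, and the model has no deterministic terms. We do not claim that the logarithmic factors in Corollary 1 are optimal.

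## Appendix A: Main Theoretical Results

Fix $\rho<\rho_1<\lambda<\varrho$. We work along an arbitrary sequence of models satisfying Assumptions 1 and 2, with $T$ large. Constants $C$ depend only on $p,\kappa,\rho,\rho_1,\lambda,\varrho$. We use two standard tools.

**(G)** Let $X$ be a centred Gaussian vector and $h$ a smooth Lipschitz function. Then

$$E[X_ih(X)]=\sum_j\operatorname{Cov}(X_i,X_j)E[\partial_jh(X)],\qquad \operatorname{Var}h(X)\le\|\operatorname{Var}X\|\,E\|\nabla h(X)\|^2.$$

Also, $\operatorname{Var}(X'BX)\le2\|\operatorname{Var}X\|^2\|B\|_F^2$.

**(S)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $\zeta_t\sim N(0,1)$ be $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. Let row $t$ of $X$ be $\mathcal G_{t-1}$-measurable. Then, with probability at least $1-\alpha$,

$$\|(I+X'X)^{-1/2}X'\zeta\|^2\le\log\det(I+X'X)+2\log(1/\alpha).$$

### A.1 The Regression in Terms of Innovations

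Put $\varepsilon_t=\Sigma^{-1/2}u_t$ and $\mathcal F_t=\sigma(\varepsilon_j:j\le t)$. Iterating (1) gives

$$Z_t=A^pZ_{t-p}+\Upsilon(\varepsilon_t',\dots,\varepsilon_{t-p+1}')'. \tag{A.1}$$

The matrix $\Upsilon^{-1}$ is block triangular with blocks $\Sigma^{-1/2}$ and $-\Sigma^{-1/2}A_j$, so $\|\Upsilon\|,\|\Upsilon^{-1}\|\le C$. Hence the eigenvalues of $\operatorname{Var}s_t$ lie in $[1/C,C]$. After a bounded change of $Q$ we may assume $\operatorname{Var}s_t=I$.

Write $s_t=A_ss_{t-1}+B_s\varepsilon_t$ and $f_t=A_ff_{t-1}+B_f\varepsilon_t$. The regressors at time $t$ are an invertible linear transform of $f_{t-d-1}$ and

$$v_t=(\varepsilon_{t-1}',\dots,\varepsilon_{t-d}',s_{t-d-1}')'=\sum_{k\ge1}\Psi_k\varepsilon_{t-k}\in\mathbb R^n,\qquad n\le2Kd.$$

Let $V$ and $F$ have rows $v_t'$ and $f_{t-d-1}'$. Put $\Gamma(k)=Ev_{t+k}v_t'$. Then $\Gamma(0)=I$, $\Gamma(-k)=\Gamma(k)'$, and

$$\|\Psi_k\|,\ \|\Gamma(k)\|\le\min(1,C\rho^{k-d}),\qquad k\ge1. \tag{A.2}$$

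In particular, both sequences of norms have sums at most $Cd$. Assumption 2 gives $nd=o(T)$ and

$$\mathcal E:=(r+1)(d^3+\log T)+n^2\lambda^{2d}/T=o(\sqrt T).$$

Define the $n\times p$ matrix $N$ by $(N'v_t)_j=\sum_{i=1}^ja_{j-i}'\varepsilon_{t-i}$. Then $N'N=\Omega$. As $N$ is block triangular and $\|a_0\|\ge1/C$, the eigenvalues of $\Omega$ lie in $[1/C,C]$. Put

$$U=N\Omega^{-1/2},\qquad \xi_t=U'v_t,\qquad e_t=u_{y,t}/\sigma,\qquad V^c=V(I-UU').$$

Let $\xi=VU$ and $e=(e_1,\dots,e_T)'$. Let $M$ be the residual-maker of $(V^c,F)$.

**Lemma A.1.**

*(i) If the regressors have full rank, then*

$$\hat\beta-\beta=\sigma\Omega^{1/2}(\xi'M\xi)^{-1}\xi'Me,\qquad \mathrm{Wald}=\hat\beta'\Omega^{-1/2}(\xi'M\xi)\Omega^{-1/2}\hat\beta/\hat\sigma^2,$$

*where $\hat\sigma^2$ is the residual variance.*

*(ii) For $k\ge0$, $E[\xi_{t+k}\mid\mathcal F_{t-1}]$ is a linear function of $\xi_t$.*

*(iii) $E\xi_te_{t-k}$ vanishes unless $1\le k\le p$, and its norm is at most $C\|(\beta_1,\dots,\beta_{p-1})\|$.*

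*Proof.* (i) Let $\hat\vartheta$ be the coefficient of $v_t$ when $u_{y,t}$ is regressed on $(v_t,f_{t-d-1})$. Substitute $\varepsilon_{t-i}=\Sigma^{-1/2}(z_{t-i}-\sum_lA_lz_{t-i-l})$. Since $d\ge p$, the state $Z_{t-d-1}$ contains no tested lag. Collecting the coefficients of $x_{t-1},\dots,x_{t-p}$ gives $\hat\beta-\beta=N'\hat\vartheta$. Now apply the Frisch–Waugh theorem to $U'\hat\vartheta$.

(ii) $E[(N'v_{t+k})_j\mid\mathcal F_{t-1}]$ equals $(N'v_t)_{j-k}$ if $j>k$, and zero otherwise.

(iii) We have $E[e_t\,a_0'\varepsilon_t]=\iota_y'\iota_x/\sigma=0$, and $E[e_t\,a_l'\varepsilon_t]=-\beta_l/\sigma$ for $l\ge1$. ∎

**Lemma A.2.** *With probability tending to one, $\|V\|^2\le2T$ and, for all $a$ and $b$,*

$$\sqrt T\|a\|+\sqrt T\|b\|+\|Fb\|\le C\|Va+Fb\|.$$

*Proof.* For a unit vector $a$, the vector $Va$ is Gaussian, and its covariance has trace $T$ and norm at most $Cd$. Bernstein's inequality and a $1/4$-net (Vershynin, 2018, Chapters 2 and 4) give

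$$P(\|V'V/T-I\|>x)\le2\cdot9^n\exp\{-Tx^2/(Cd)\},\qquad 0<x\le1. \tag{A.3}$$

This proves the first claim.

For the second, keep only the rows $t>p$. By (A.1), on these rows

$$Va+Fb=Xc_0+h,\qquad h=S_*c_1+F_*c_2.$$

Here $X$, $S_*$ and $F_*$ have rows $(\varepsilon_{t-1}',\dots,\varepsilon_{t-d-p}')$, $s_{t-d-p-1}'$ and $f_{t-d-p-1}'$. The coefficients satisfy $\|a\|+\|b\|+\|c_1\|+\|c_2\|\le C\|c_0\|$.

By (A.3) with $d+p$ in place of $d$, the Gram matrix of $(X,S_*)$ is $T(I+o_p(1))$ in norm. Apply (S) to each of the $d+p$ blocks of $X$ and each point of a $1/2$-net of the unit sphere of $\mathbb R^K$, with $\alpha=5^{-K}/T$. By Assumption 1(c),

$$\|(I+F_*'F_*)^{-1/2}F_*'X\|^2=O_p\big(d\{K+(r+1)\log T\}\big)=o_p(T).$$

Also $\|F_*c_2\|\le\|h\|+O_p(\sqrt T)\|c_0\|$. Hence $|c_0'X'h|\le o_p(1)(T\|c_0\|^2+\|h\|^2)$, uniformly in $(a,b)$. It follows that $\|Xc_0+h\|^2\ge T\|c_0\|^2/2$ with probability tending to one. Finally, $\|Fb\|\le\|Va+Fb\|+\|V\|\|a\|$. ∎

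### A.2 Many Regressors Act as a Scalar Filter

The autocovariances $\Gamma(k)$ do not start to decay before lag $d$. Traces of their products decay at once, at a rate that does not depend on $d$. The proof is a conjugation argument in the manner of Combes and Thomas (1973).

**Lemma A.3.** *There is a constant $C_0$ such that, for all integers $k_0,\dots,k_j$,*

$$|\operatorname{tr}\{\Gamma(k_0)\cdots\Gamma(k_j)\}|\le nC_0^{j+1}\rho_1^{|k_0+\dots+k_j|}.$$

*Proof.* Number the blocks of $v_t$ from $1$ to $d+1$, and let $D$ multiply block $i$ by $\rho_1^i$. Let $k\ge0$. The first $d$ block rows of $\Gamma(k)$ contain only identities, in positions $(i,i-k)$. In the last block row, position $(d+1,d+1-l)$ has norm at most $C\rho^{k-l}$ if $0\le l\le k$, and is zero otherwise. Hence

$$\|D^{\pm1}\Gamma(k)D^{\mp1}\|\le\rho_1^{\pm k}+C\sum_{l=0}^k\rho^{k-l}\rho_1^{\pm l}\le C_0\rho_1^{\pm k}.$$

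So $\|D\Gamma(k)D^{-1}\|\le C_0\rho_1^k$ for every $k\in\mathbb Z$. Conjugation leaves the trace unchanged, which proves the claim when $\sum k_i\ge0$. In the other case, transpose the product. ∎

Let $\varepsilon^\circ_1,\dots,\varepsilon^\circ_T$ be i.i.d. $N(0,I_K)$, extended periodically to $\mathbb Z$. Let $V^\circ$ have rows $v_t^{\circ\prime}$, where $v^\circ_t=\sum_k\Psi_k\varepsilon^\circ_{t-k}$. Define

$$R=(V^{\circ\prime}V^\circ+I)^{-1},\qquad \Xi=RV^{\circ\prime},\qquad M^\circ=I-V^\circ\Xi.$$

Then $0\preceq M^\circ\preceq I$, $V^{\circ\prime}M^\circ=\Xi$ and $\|\Xi\|^2\le\|R\|\le1$.

The autocovariances of $v_t^\circ$ are $\Gamma^\circ(l)=\sum_j\Gamma(l+jT)$, so $\Gamma^\circ(0)=I+O(\rho^{T-d})$. The proof of (A.3) shows that the event $\mathcal A=\{\|R\|\le2/T\}$ fails with probability at most $e^{-T/(Cd)}$. In particular $E\|R\|^2\le C/T^2$.

For $h(\omega)=\sum_kh_ke^{ik\omega}$, put $|h|_\lambda=\sum_k|h_k|\lambda^{-|k|}$. This norm is submultiplicative. The next proof uses the Gaussian method of random matrix theory; see Pastur and Shcherbina (2011), and Loubaton (2016) for lagged designs.

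**Lemma A.4.**

*(i) For fixed $a,b\in\mathbb R^T$, $\operatorname{Var}(a'M^\circ b)\le Cd\|a\|^2\|b\|^2/T$.*

*(ii) There is a real even function $m$ with $|m-1|_\lambda\le Cn/T$ and $\|EM^\circ-(m_{s-t})_{s,t\le T}\|_F\le C$.*

*Proof.* The covariance of $\operatorname{vec}V^\circ$ has norm at most $Cd$. The differentials of $\Xi$ and $M^\circ$ in a direction $Y$ are

$$\dot\Xi=RY'M^\circ-\Xi Y\Xi,\qquad \dot M^\circ=-M^\circ Y\Xi-\Xi'Y'M^\circ.$$

Part (i) follows from (G). Take time indices modulo $T$ and put $\mu_k=\sum_tM^\circ_{t+k,t}$. In the same way, $\operatorname{Var}\mu_k\le Cd\,E\|\Xi\|_F^2\le Cdn/T\le C$.

*Step 1: notation.* The matrix $EM^\circ$ is symmetric and circulant, with entries $\bar m_k=E\mu_k/T$. Let $\bar m(\omega)$ be its eigenvalues at the $T$ Fourier frequencies. Let $\|h\|_T^2=T^{-1}\sum_\omega|h(\omega)|^2$, with the sum over those frequencies.

Put $S(\omega)=\sum_k\Gamma(k)e^{-ik\omega}\succeq0$. Then $\|S(\omega)\|\le Cd$ by (A.2), and $\operatorname{tr}S(\omega)\le Cn$ by Lemma A.3. The eigenvalues of $EV^\circ V^{\circ\prime}$ are the numbers $\operatorname{tr}S(\omega)$, and

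$$I-EM^\circ\preceq(2/T)EV^\circ V^{\circ\prime}+P(\mathcal A^c)I.$$

Thus $1/2\le\bar m(\omega)\le1$, and

$$\bar{\mathcal T}:=\sum_{l\bmod T}\bar m_l\Gamma^\circ(l)=T^{-1}\sum_\omega\bar m(\omega)S(\omega)\succeq I/3.$$

*Step 2: an approximate equation for $\bar m$.* Let $\Xi_t$ be column $t$ of $\Xi$. For a fixed $n\times n$ matrix $B$, integration by parts gives

$$E\sum_tv_{t+k}^{\circ\prime}B\Xi_t=\sum_lE\big[\operatorname{tr}\{B'\Gamma^\circ(l)R\}\mu_{k-l}\big]-\sum_{l,t}E\big[\Xi_{t+k-l}'B'\Gamma^\circ(l)\Xi_t\big].$$

The last sum is at most $Cd\|B\|E\|\Xi\|_F^2\le C\|B\|$ in absolute value. The trace in the first sum has $L^2$ norm at most $C\|B\|\|\Gamma^\circ(l)\|n/T$. So replacing $\mu_{k-l}$ by its mean also costs at most $C\|B\|$. With $\bar R=ER$, we obtain

$$E\sum_tv_{t+k}^{\circ\prime}B\Xi_t=T\sum_l\operatorname{tr}\{B'\Gamma^\circ(l)\bar R\}\bar m_{k-l}+O(\|B\|). \tag{A.4}$$

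First take $B=I$. The left side is then $T(1_{k=0}-\bar m_k)$. Put $\bar g(\omega)=\operatorname{tr}\{S(\omega)\bar R\}\ge0$. Parseval's identity gives $\|1-\bar m-\bar g\bar m\|_T\le CT^{-1/2}$, and hence

$$\|\bar m-(1+\bar g)^{-1}\|_T\le CT^{-1/2}. \tag{A.5}$$

Next take $k=0$. The left side of (A.4) is then $\operatorname{tr}\{B(I-\bar R)\}=\operatorname{tr}B+O(\|B\|)$. The main term on the right is $T\operatorname{tr}(B'\bar{\mathcal T}\bar R)$. Choose $B'=\Gamma^\circ(l)\bar{\mathcal T}^{-1}$, multiply by $e^{-il\omega}/T$ and sum over $l$. At every Fourier frequency this gives

$$|\bar g(\omega)-T^{-1}\operatorname{tr}\{S(\omega)\bar{\mathcal T}^{-1}\}|\le Cd/T. \tag{A.6}$$

*Step 3: the equation preserves exponential decay.* For real even $m$ define

$$\mathcal T(m)=\sum_km_k\Gamma(k),\qquad g[m](\omega)=T^{-1}\operatorname{tr}\{S(\omega)\mathcal T(m)^{-1}\},\qquad \Phi(m)=\frac1{1+g[m]}.$$

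Suppose $m=1+h$ with $C_0|h|_\lambda\le1/2$, and expand $\mathcal T(m)^{-1}=\sum_j(-\mathcal T(h))^j$. Use Lemma A.3 together with

$$\lambda^{-|k_0|}\le\lambda^{-|k_0+\dots+k_j|}\prod_{i=1}^j\lambda^{-|k_i|}.$$

This yields

$$|g[m]|_\lambda\le\frac{C_0n}T\sum_{l\in\mathbb Z}(\rho_1/\lambda)^{|l|}\sum_{j\ge0}(C_0|h|_\lambda)^j\le\frac{C_1n}T.$$

Since $n/T\to0$, the map $\Phi$ sends the set $\mathcal B=\{m\text{ real and even}:|m-1|_\lambda\le2C_1n/T\}$ into itself.

*Step 4: contraction towards $\bar m$.* Let $m\in\mathcal B$. Then $\mathcal T(m)\succeq I/2$. By (A.2), $\mathcal T(m)$ differs from $\sum_km_k\Gamma^\circ(k)=T^{-1}\sum_\omega m(\omega)S(\omega)$ by $O(\lambda^{T-d})$. Therefore

$$\|\bar{\mathcal T}^{-1}-\mathcal T(m)^{-1}\|\le Cd\|\bar m-m\|_T+C\lambda^{T-d}.$$

Combine this with (A.5), (A.6) and $\operatorname{tr}S(\omega)\le Cn$ to get

$$\|\bar m-\Phi(m)\|_T\le C(nd/T)\|\bar m-m\|_T+CT^{-1/2}.$$

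As $nd/T\to0$, iterating $\Phi$ from $m=1$ produces an $m\in\mathcal B$ with $\|\bar m-m\|_T\le CT^{-1/2}$.

Thus $EM^\circ$ is within Frobenius distance $C$ of the circulant matrix with eigenvalues $m(\omega)$. Entry $(s,t)$ of that matrix differs from $m_{s-t}$ by at most $C\lambda^{T-|s-t|}$. These differences have a bounded sum of squares. ∎

We now factor $m$. Let $\ell_k$ be the Fourier coefficients of $\log m$, and put

$$\varphi^\infty(L)=\exp\Big(-\sum_{k\ge1}\ell_kL^k\Big),\qquad \theta(L)=\exp\Big(\sum_{k\ge0}\ell_kL^k\Big).$$

Then $m(L)\varphi^\infty(L)=\theta(L^{-1})$, and $|\varphi^\infty-1|_\lambda+|\theta-1|_\lambda\le Cn/T$. Let $\varphi$ be $\varphi^\infty$ truncated at degree $d-p$. The omitted coefficients have absolute sum at most $C(n/T)\lambda^d$. Let $\Theta=(\theta_{s-t})_{s,t\le T}$, which is lower triangular.

From now on, $\zeta$ and $\zeta^*$ each denote $e$ or a column of $\xi$. We write $\tilde\zeta_t=\varphi(L)\zeta_t$. All these processes have bounded spectral densities. We claim that

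$$(EM^\circ)\tilde\zeta=\Theta'\zeta+\mathrm{err},\qquad E\|\mathrm{err}\|^2\le C(1+n^2\lambda^{2d}/T)\le C\mathcal E. \tag{A.7}$$

Indeed, there are three sources of error.

- Replacing $EM^\circ$ by $(m_{s-t})$ contributes $O(1)$, by Lemma A.4(ii).
- Cutting off $m(L)$ and $\theta(L^{-1})$ at the ends of the sample changes entry $t$ by $O(\lambda^t+\lambda^{T-t})$ in $L^2$.
- Replacing $\varphi$ by $\varphi^\infty$ changes each entry by $O(n\lambda^d/T)$ in $L^2$.

### A.3 Proof of the Main Result

We couple $V^\circ$ to the data. Separating a strictly exogenous part of the design from a feedback part follows Mikusheva and Sølvsten (2023).

Let the $K\times q$ matrix $G$ have orthonormal columns spanning $\Sigma^{1/2}\iota_y$, $a_0,\dots,a_{p-1}$ and the rows of $B_f$. Then $q\le r+p+1$. Moreover, $e$, $\xi$ and $F$ are functions of the process $\eta_t=G'\varepsilon_t$ alone. Take new independent vectors $\eta^\circ_t\sim N(0,I_q)$ and set

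$$\varepsilon^\circ_t=(I-GG')\varepsilon_t+G\eta^\circ_t,\qquad t=1,\dots,T,$$

extending both periodically. By Gaussianity, $V^\circ$ is independent of $\eta$.

**Lemma A.5.** $\tilde\zeta'M\tilde\zeta^*=\tilde\zeta'(M^\circ)^2\tilde\zeta^*+O_p(\mathcal E)$.

*Proof. Step 1: decomposing $\Delta=V^c-V^\circ$.* Since $U'\Psi_k(I-GG')=0$, row $t$ of $\Delta$ is the transpose of

$$\sum_k(I-UU')\Psi_kG\eta_{t-k}-\sum_k\Psi_kG\eta^\circ_{t-k}+b_t,\qquad b_t=\sum_{k\ge t}\Psi_k(I-GG')(\varepsilon_{t-k}-\varepsilon^\circ_{t-k}).$$

Hence $\Delta=\sum_iH_iB_i$, with terms of three types.

1. For each $k>p$, $H_i$ has rows $\eta_{t-k}'$ and $B_i=G'\Psi_k'$. The lags $k\le p$ form one further term. In it, $B_i=(\Psi_1G,\dots,\Psi_pG)'$, and row $t$ of $H_i$ is the population residual of $(\eta_{t-1}',\dots,\eta_{t-p}')$ on $\xi_t$.
2. For each $k\ge1$, $H_i$ has rows $-\eta_{t-k}^{\circ\prime}$ and $B_i=G'\Psi_k'$.
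3. For each $t$, $H_i$ is $\sqrt T$ times the $t$-th coordinate vector and $B_i=b_t'/\sqrt T$.

Each $H_i$ has at most $pq$ columns, and $E\|H_i\|^2\le CT$. The $B_i$, the matrix $V^\circ$ and the $H_i$ of types 2 and 3 are jointly independent of $\eta$.

By (A.2), $\sum_t(E\|b_t\|^2)^{1/2}\le2\sqrt K\sum_kk\|\Psi_k\|\le C\sqrt Kd^2$. Since $Kd^2=o(T)$, it follows that

$$\sum_i(E\|B_i\|^2)^{1/2}\le Cd. \tag{A.8}$$

*Step 2: moment bounds.* Put $\psi=M^\circ\tilde\zeta$ and $\delta=\Xi\tilde\zeta$, so that $\tilde\zeta=\psi+V^\circ\delta$. By (A.7),

$$\psi=\psi_0+\mathrm{err},\qquad \psi_0=(M^\circ-EM^\circ)\tilde\zeta+\Theta'\zeta.$$

We claim that

$$E\|H_i'\psi_0\|^2\le CdqT,\qquad E\big[\|B_i\delta\|^21_{\mathcal A}\big]\le Cq\,E\|B_i\|^2/T. \tag{A.9}$$

Condition on $\eta^\circ$ and $(I-GG')\varepsilon$. Then $\tilde\zeta$ and $\psi_0$ are centred Gaussian with bounded covariance. This gives the second bound, and the first for types 2 and 3. It also gives $\|\delta\|^2=O_p(n/T)$.

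Now let $h$ be a column of an $H_i$ of type 1. Conditioning on $\eta$ and using Lemma A.4(i),

$$E|h'(M^\circ-EM^\circ)\tilde\zeta|^2\le Cd\,E\big[\|h\|^2\|\tilde\zeta\|^2\big]/T\le CdT.$$

Next, $h'\Theta'\zeta=\sum_{k\ge0}\theta_k\sum_{t\le T-k}h_t\zeta_{t+k}$. The variable $h_t$ is $\mathcal F_{t-1}$-measurable and uncorrelated with $\xi_t$. So $Eh_t\zeta_{t+k}=0$ for $k\ge0$. This is immediate for $\zeta=e$, and follows from Lemma A.1(ii) otherwise. Each inner sum has variance at most $CT$ by (G), and $\sum_k|\theta_k|\le2$. This proves (A.9).

Use a star for the quantities built from $\zeta^*$. By (A.8), (A.9) and the Cauchy–Schwarz inequality,

$$\|\Delta\delta\|^2=O_p(d^2q),\qquad \|\Delta'\psi_0\|^2=O_p(d^3qT),\qquad \delta^{*\prime}\Delta'\psi_0=O_p(d^{3/2}q).$$

We also have $\|\Delta\|\le\|V\|+\|V^\circ\|=O_p(\sqrt T)$. Together with (A.7), these bounds give

$$\|\Delta\delta\|^2=O_p(\mathcal E),\qquad \|\Delta'\psi\|^2=O_p(T\mathcal E),\qquad \delta^{*\prime}\Delta'\psi=O_p(\mathcal E). \tag{A.10}$$

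*Step 3: $\psi$ is nearly orthogonal to the controls.* Since $V^{c\prime}\psi=\delta+\Delta'\psi$, we have $\|V^{c\prime}\psi\|=O_p(\sqrt{T\mathcal E})$.

Turn to $F$. Given $\eta$, apply Lemma A.4(i) to an orthonormal basis of its column space. The projection of $(M^\circ-EM^\circ)\tilde\zeta$ on that space then has squared norm $O_p(dr)$.

Row $t$ of $\Theta F$ is $\mathcal F_{t-p-1}$-measurable. The variable $\zeta_t\sim N(0,1)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-p-1}$. Apply (S) within each residue class of $t$ modulo $p+1$. By Assumption 1(c) and $\|\Theta\|\le2$,

$$|b'F'\Theta'\zeta|\le O_p\big(\sqrt{(r+1)\log T}\big)(\|b\|+\|Fb\|),$$

uniformly in $b$. Adding the contribution of $\mathrm{err}$, we find that, uniformly in $b$ and in $a$ with $U'a=0$,

$$|(Va+Fb)'\psi|\le O_p(\sqrt{\mathcal E})\big(\sqrt T\|a\|+\|b\|+\|Fb\|\big).$$

Lemma A.2 now gives $\|(I-M)\psi\|^2=O_p(\mathcal E)$.

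*Step 4: conclusion.* As $MV^c=0$, we have $M\tilde\zeta=M(\psi-\Delta\delta)$. By Step 3 and (A.10),

$$\tilde\zeta'M\tilde\zeta^*=(\psi-\Delta\delta)'(\psi^*-\Delta\delta^*)+O_p(\mathcal E)=\psi'\psi^*+O_p(\mathcal E).\qquad∎$$

**Proof of Theorem 1.** Given $M^\circ$, the difference $\tilde\zeta'(M^\circ)^2\tilde\zeta^*-\zeta'\zeta^*$ is a bilinear form in $(\zeta_t)$ and $(\zeta^*_t)$, $1-d\le t\le T$. Its matrix has squared Frobenius norm at most $Cn$, because $\|I-(M^\circ)^2\|_F^2\le n$ and $T\sum_{k\ge1}\varphi_k^2\le Cn^2/T$.

By (G), the conditional variance of this form is $O(n)$. Its conditional mean is at most $C\sqrt n$ times the Frobenius norm of the cross-covariance matrix of the two vectors. That norm is $O(\sqrt T)$ in general. For $e$ and a column of $\xi$ it is $O(\sqrt T\|\beta\|)$, by Lemma A.1(iii).

The vectors $(\xi_t',e_t)'$ are standard normal and $p$-dependent, so their sample covariance tends to $I$. Lemma A.5, together with $\mathcal E=o(\sqrt T)$ and $n=o(T)$, gives

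$$T^{-1}(\tilde\xi,\tilde e)'M(\tilde\xi,\tilde e)\xrightarrow{p}I_{p+1},\qquad T^{-1/2}\tilde\xi'M\tilde e=\mathcal N_T+o_p(1+\sqrt T\|\beta\|), \tag{A.11}$$

where $\mathcal N_T=T^{-1/2}\sum_t\xi_te_t$. The terms $\xi_te_t$ are martingale differences with bounded fourth moments, and their average conditional variance tends to $I_p$. Hence $\mathcal N_T\xrightarrow{d}N(0,I_p)$.

It remains to remove the filter. Because $\varphi(0)=1$ and $\varphi$ has degree at most $d-p$, the variable $\tilde\zeta_t-\zeta_t$ involves only $\varepsilon_{t-1},\dots,\varepsilon_{t-d}$. It therefore equals $\alpha'v_t$ for some $\alpha$ with $\|\alpha\|\le Cn/T$. Also $MV\alpha=M\xi U'\alpha$, and $U'\alpha=E\xi_t(\tilde\zeta_t-\zeta_t)$. With Lemma A.1(iii), this gives

$$M\tilde\xi=M\xi(I+D_1),\qquad M\tilde e=Me+M\xi D_2,\qquad \|D_1\|\le Cn/T,\qquad \|D_2\|\le C\|\beta\|n/T.$$

Consequently

$$(\xi'M\xi)^{-1}\xi'Me=(I+D_1)(\tilde\xi'M\tilde\xi)^{-1}\tilde\xi'M\tilde e-D_2.$$

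Now (A.11) and Lemma A.1(i) prove (2).

The regressions of $Me$ on $M\xi$ and of $M\tilde e$ on $M\tilde\xi$ have the same residuals. So (A.11) also gives $\hat\sigma^2/\sigma^2\xrightarrow{p}1$ and $\xi'M\xi/T\xrightarrow{p}I$. Therefore

$$\mathrm{Wald}=(1+o_p(1))\,\big\|\mathcal N_T+\sqrt T\,\Omega^{-1/2}\beta/\sigma+o_p(1+\sqrt T\|\beta\|)\big\|^2.$$

Every subsequence has a further subsequence along which $\sqrt T\Omega^{-1/2}\beta/\sigma$ either converges or diverges in norm. In both cases the two probabilities in the theorem have the same limit. The sequence of models was arbitrary, so the convergence is uniform. ∎

## Appendix B: Sharpness of the Rates

**Proof of Theorem 2.** Put $\gamma=K/T$ and $\Sigma=I$. Each model has a core of two or three series, with $y_t=\varepsilon_{1,t}$. The remaining series are independent of the core and of each other.

Let $P_0=I-M_0$ project on the included lags of the remaining series. Its rank is $n_0=O(K)$. Put $\tau_k=\sum_t(P_0)_{t+k,t}$, so that $|\tau_k|\le n_0$. For core shocks $\varepsilon_a$ and $\varepsilon_b$, conditioning on $M_0$ and using (G) gives

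$$T^{-1}(L^i\varepsilon_a)'M_0(L^j\varepsilon_b)=1_{a=b}\,(1_{i=j}-\tau_{i-j}/T)+O_p(T^{-1/2}). \tag{B.1}$$

The remainder is $O(T^{-1/2})$ in $L^2$, uniformly in $i$ and $j$.

In (a) and (b), the remaining series are stationary AR(1) processes with coefficient $\rho$. Write their included lags in the standardized form $v_t$ of Appendix A. By (A.3) and the law of large numbers, for fixed $k\ge1$,

$$\tau_k=T^{-1}\sum_tv_{t+k}'v_t+o_p(K)=K\rho^k+o_p(K). \tag{B.2}$$

*(a)* Let $x_t=y_{t-1}+\varepsilon_{2,t}=\varepsilon_{1,t-1}+\varepsilon_{2,t}$. Let $X$ have rows $(y_{t-1},x_{t-1}/\sqrt2,\dots,x_{t-1-d}/\sqrt2)$. The entries of a row are uncorrelated and have unit variance. By (B.1) and $T^{-1/2}=o(\gamma)$,

$$\|X'M_0X/T-I\|=O_p((d+2)\gamma),\qquad \|X'M_0y/T\|=O_p(\sqrt{d+2}\,\gamma).$$

The product of these bounds is $o_p(\gamma)$. Hence $\sqrt2\hat\beta=-\tau_2/(\sqrt2\,T)+o_p(\gamma)$, and (B.2) gives the stated formula. The standard error is $O_p(T^{-1/2})$, so $\mathrm{Wald}\xrightarrow{p}\infty$.

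*A decomposition for (b) and (c).* In both models below, the core regressors span the same space as $(X,g)$, for a single column $g$. Here $X$ holds lags $1,\dots,d+1$ of $\varepsilon_1$ and $\varepsilon_2$, and lags $1,\dots,d$ of $\varepsilon_3$. In this basis, $\hat\beta$ is the coefficient of $L\varepsilon_2$.

Let $\hat\beta_0$ and $\hat\pi$ be the coefficients of $L\varepsilon_2$ when $M_0y$ and $M_0g$, respectively, are regressed on $M_0X$. Let $g^\perp$ be the residual of the second regression. Then

$$\hat\beta=\hat\beta_0-\hat\pi\,\frac{y'g^\perp}{\|g^\perp\|^2},\qquad \operatorname{se}(\hat\beta)^2=\hat\sigma^2\Big(\frac{1+o_p(1)}T+\frac{\hat\pi^2}{\|g^\perp\|^2}\Big), \tag{B.3}$$

and $\hat\sigma^2\le1+o_p(1)$. By (B.1), cross products between different shocks are $O_p(T^{-1/2})$. Hence $\hat\beta_0=O_p(T^{-1/2})$.

*(b)* Let $x_t=\varepsilon_{2,t}$ and $w_{1,t}=y_{t-1}+x_{t-1}+\varepsilon_{3,t}$. Then

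$$g_t=w_{1,t-d-1}=\varepsilon_{1,t-d-2}+\varepsilon_{2,t-d-2}+\varepsilon_{3,t-d-1}.$$

By (B.1) and (B.2),

$$\hat\pi=-\gamma\rho^{d+1}+o_p(\gamma),\qquad y'g^\perp/T=-\gamma\rho^{d+2}+o_p(\gamma),\qquad \|g^\perp\|^2/T\xrightarrow{p}3.$$

Insert these in (B.3). Since $T^{-1/2}=o(\gamma^2)$, we obtain the stated formula and $\mathrm{Wald}\xrightarrow{p}\infty$.

*(c)* Let $x_t=\varepsilon_{2,t}$ and $w_{1,t}=w_{1,t-1}+y_{t-1}+x_{t-1}+\varepsilon_{3,t}$. Let the other $K-3$ series be random walks. Then $w_{1,t}+y_t+x_t$ is a random walk too. Assumption 1 holds with $s_t=(y_t,x_t)'$, $A_s=0$, $A_f=I$ and $f_{-d}=0$.

Let $J$ be the $T\times T$ matrix with ones strictly below the diagonal. We can take $g=JL^d(\varepsilon_1+\varepsilon_2+\varepsilon_3)$. The singular values of $J$ satisfy $\sigma_j\le CT/j$, and the range of $P_0$ contains that of $JY$ for a standard Gaussian $T\times(K-3)$ matrix $Y$.

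Theorem 10.5 of Halko et al. (2011) states that, if $Y$ has $k+l\le T$ columns with $k,l\ge2$, the projection $P_{JY}$ on the range of $JY$ satisfies

$$E\|(I-P_{JY})J\|_F\le\Big(1+\frac k{l-1}\Big)^{1/2}\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$

Taking $k=\lfloor K/2\rfloor$ gives $\|M_0J\|_F^2=O_p(T^2/K)$. Hence $\|g^\perp\|^2\le\|M_0g\|^2=O_p(T^2/K)$.

Column $j$ of $J$ differs from the vector of ones, $\mathbf 1$, in $j$ entries. Averaging over $j\le T/\sqrt K$ gives $\|M_0\mathbf 1\|^2=O_p(T/\sqrt K)$. Since $\mathbf 1'P_0\mathbf 1=n_0+2\sum_{k\ge1}\tau_k$, we conclude that $\sum_{k\ge1}\tau_k=T/2+o_p(T)$.

Given $M_0$, the variable $(L^i\varepsilon_a)'M_0g$ has variance at most $C\|M_0J\|_F^2=o_p(T^2)$. For $0\le i\le d$ its mean is $-\sum_{k>d-i}\tau_k=-T/2+o_p(T)$. For $i=d+1$ its mean is $O_p(T)$. With (B.1), it follows that

$$\hat\pi\xrightarrow{p}-1/2,\qquad y'g^\perp/T\xrightarrow{p}-1/2.$$

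By (B.3),

$$\hat\beta=O_p(T^{-1/2})-\big(\tfrac14+o_p(1)\big)\,T/\|g^\perp\|^2.$$

Because $\|g^\perp\|^2=O_p(T^2/K)$ and $K/\sqrt T\to\infty$, the last term dominates both $T^{-1/2}$ and $1/\|g^\perp\|$. It therefore dominates the standard error in (B.3), and $\mathrm{Wald}\xrightarrow{p}\infty$. ∎
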